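# Oracle Asymptotics of P-splines with Local Smoothing Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies P-splines in which every $m$th order difference has its own nonnegative smoothing parameter. The parameters may depend on the data and even on the regression function $\mu$. The design points and knots are equally spaced, the number of knots grows fast enough, and the errors are i.i.d. with more than two moments. If $\mu^{(m)}$ is continuous and nonzero at an endpoint, no choice of parameters makes the average error in the boundary region converge faster than the ordinary rate $n^{-m/(2m+1)}$. If $\mu\in C^{m+1}$ and $\mu^{(m)}$ has only simple zeros, none at the endpoints, the smallest attainable $L_q$ error has order $n^{-1/2}$ for $q<2$ and $n^{-(m+1/q)/(2m+1)}$ for $q>2$. The smallest average squared error is then asymptotic to a constant times $(\log n)/n$, and the constant is identified. For normal errors, parameters computed from the data alone attain the optimal mean squared error for any given smoothness $s\ge2$, up to a logarithmic factor, whatever the order $m$.

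## 1 Introduction

Consider the regression model
$$
y_i=\mu(x_i)+\epsilon_i,\qquad x_i=(i-1/2)/n,\qquad i=1,\dots,n .
$$
Let $B_1,\dots,B_c$, $c=K+p$, be the B-splines of degree $p\ge0$ with knots at the multiples of $1/K$, where $B_k$ is supported on $[(k-p-1)/K,\,k/K]$. A *spline* is a linear combination of these functions on $[0,1]$. Fix $m\ge1$ and let $\Delta\theta_k=\theta_k-\theta_{k-1}$. For $\boldsymbol\lambda=(\lambda_{m+1},\dots,\lambda_c)$, let $\hat\mu_{\boldsymbol\lambda}$ be the spline whose coefficients minimize
$$
\sum_{i=1}^n\Big\{y_i-\sum_{k=1}^c\theta_kB_k(x_i)\Big\}^2+\sum_{k=m+1}^c\lambda_k(\Delta^m\theta_k)^2,\qquad 0\le\lambda_k\le\infty. \tag{1.1}
$$
We call $\hat\mu_{\boldsymbol\lambda}$ a *fit*. The value $\lambda_k=\infty$ imposes $\Delta^m\theta_k=0$. Such fits are limits of fits with finite parameters, so allowing them changes no infimum below. Equal $\lambda_k$ give the P-splines of Eilers and Marx (1996).

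Functions are identified with their values at the design points. Write $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$, $\|u\|_q=(n^{-1}\sum_i|u_i|^q)^{1/q}$ and $\|u\|_\infty=\max_i|u_i|$. Our subject is the oracle error
$$
\mathcal E_{n,q}=\inf_{\boldsymbol\lambda}\|\hat\mu_{\boldsymbol\lambda}-\mu\|_q,\qquad 1\le q\le\infty .
$$
The infimum is taken after the data are drawn. A lower bound for it therefore applies to every method of selecting the smoothing parameters.

## 2 Review of Earlier Theory

For a single smoothing parameter, Li and Ruppert (2008), Wang *et al.* (2011) and Xiao *et al.* (2012) showed that P-splines with many knots behave like kernel estimators. Theorems 3.1 and 3.2 of Xiao *et al.* (2012) give the rate $n^{-2m/(4m+1)}$ in the interior and the slower rate $n^{-m/(2m+1)}$ at distances of order $n^{-1/(2m+1)}$ from an endpoint. Xiao (2019) obtained global rates. The boundary effect for smoothing splines goes back to Rice and Rosenblatt (1983).

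A natural way to seek better rates is to let the penalty vary. For smoothing splines, Oehlert (1992) removed the boundary effect from the integrated squared error by relaxing the penalty near the endpoints. Wang *et al.* (2013) optimized a nonrandom penalty function, which changes the constant in the mean squared error but not its order $n^{-4m/(4m+1)}$. In practice local penalties are estimated from the data (Ruppert and Carroll, 2000; Krivobokova *et al.*, 2008; Storlie *et al.*, 2010). The estimator is then nonlinear, and kernel calculations do not limit what it can achieve. We know of no earlier lower bound for all data-dependent choices in (1.1). We find that such choices can improve the interior rate of Xiao *et al.* (2012), but not the boundary rate.

Several of our tools are known. The normal equations in terms of repeated sums of residuals appear in Wang *et al.* (2011, 2013). Sets of weighted least squares estimates were described through sign patterns by Gilstein and Leamer (1983) and Hanke and Neumann (1993). The logarithm in our result is related to the one found when a monotone function is fitted to pure noise (Groeneboom and Pyke, 1983). The union bound over cones in Section 6 follows the treatment of unimodal regression in Bellec (2018).

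Section 3 states the main results. Section 4 describes the set of all fits, and Section 5 proves the results. Section 6 treats parameters chosen from the data alone. An example, a discussion and the technical lemmas follow in Sections 7–9.

## 3 Main Results

We write $X_n\asymp_p a_n$ if $X_n/a_n$ and $a_n/X_n$ are both bounded in probability. The positive constants $C$ and $c_0$ do not depend on $n$ or $\boldsymbol\lambda$ and may change from line to line. Inequalities are asserted for large $n$. Put $\phi_t(x)=(t-x)^{m-1}1\{x<t\}$.

**Definition 3.1.** Let $W$ be a standard Brownian motion and $X(t)=\int_0^\infty\phi_t\,dW$. For $0<T_1<T_2$, define
$$
V(T_1,T_2)=\min\Big\{\int_0^\infty f^2:\ \int_0^\infty f\phi_t\ge X(t)\ \text{ for } T_1\le t\le T_2\Big\},\qquad
\kappa_m=\lim_{T\to\infty}\frac{\mathrm E\,V(1,T)}{\log T}.
$$

Lemma 9.5 shows that the limit exists and that $1/2=\kappa_1\ge\kappa_2\ge\dots\ge1/15$. We use the following conditions.

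1. The errors are i.i.d. with mean 0, variance $\sigma^2>0$, and $\mathrm E|\epsilon_i|^{2+\delta}<\infty$ for some $\delta\in(0,1]$.
2. The ratio $n/K$ is an integer not less than $p+1$, and $Kn^{-1/(2m+1)}\to\infty$.
3. $K^{-\min(p+1,2)}=O(n^{-1/2})$.
4. $\mu\in C^{m+1}[0,1]$, $\mu^{(m)}(0)\mu^{(m)}(1)\ne0$, and the zeros $z_1,\dots,z_Z$ of $\mu^{(m)}$ are simple, where $Z\ge0$.

For $p\ge1$, the growth required of $K$ is slower than in either theorem of Xiao *et al.* (2012) mentioned above. Condition 4 holds on an open dense subset of $C^{m+1}[0,1]$.

**Theorem 3.1.** *Assume Conditions 1 and 2. Suppose $\mu^{(m)}$ is continuous near 0 and $\mu^{(m)}(0)\neq0$. Fix $L>0$ and let $b=Ln^{-1/(2m+1)}$. Then*
$$
\lim_{\rho\downarrow0}\ \limsup_{n\to\infty}\ \mathrm P\Big\{\inf_{\boldsymbol\lambda}\frac1{nb}\sum_{x_i\le b}|\hat\mu_{\boldsymbol\lambda}(x_i)-\mu(x_i)|<\rho\,b^m\Big\}=0 .
$$

**Remark 3.1.** The bound holds at each fixed $\mu$, for instance $\mu(x)=x^m$, and for every degree $p$. It holds even if $\boldsymbol\lambda$ is chosen with knowledge of both $\mu$ and the errors.

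**Theorem 3.2.** *Assume Conditions 1–4.*

*(a) For $1\le q<2$, $\mathcal E_{n,q}\asymp_p n^{-1/2}$. For $2<q\le\infty$, $\mathcal E_{n,q}\asymp_p n^{-(m+1/q)/(2m+1)}$.*

*(b) Let $\mathcal X\subset(0,1)$ be compact and, if $m=1$, contain no $z_j$. Then*
$$
\inf_{\boldsymbol\lambda}\sup_{x\in\mathcal X}|\hat\mu_{\boldsymbol\lambda}(x)-\mu(x)|=O_p(n^{-1/2}).
$$

*(c) In probability,*
$$
\frac{n\,\mathcal E_{n,2}^2}{\sigma^2\log n}\longrightarrow
\begin{cases}1/3+Z/5,&m=1,\\[2pt] 2\kappa_m/(2m+1),&m\ge2.\end{cases}
$$

**Remark 3.2.** The lower bounds extend to any penalty that is a function of the $|\Delta^m\theta_k|$ and is nondecreasing in each of them, because every minimizer is then a fit (Section 4.1). This includes $\ell_0$, $\ell_1$ and concave penalties with arbitrary local tuning. In particular it includes trend filtering (Tibshirani, 2014), for which $p=0$ and $K=n$.

## 4 Preliminary Derivation

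### 4.1 The Set of Fits

Under Condition 2 a spline is determined by its values at the design points, so (1.1) has a unique minimizer. For $g=\sum_j\theta_jB_j$ and $m<k\le c$, let $D_k(g)=K^m\Delta^m\theta_k$ and $t_k=k/K$. Let $\mathcal N$ be the space of splines with all $D_k=0$. It contains the constants. Define
$$
\Phi_k=\frac{(m-1)!}{K^{m-1}}\sum_{j\le k-m}\binom{k-j-1}{m-1}B_j,\qquad R_k(u)=(-1)^m\langle u,\Phi_k\rangle .
$$
Differencing gives $D_k(\Phi_k)=(-1)^m(m-1)!\,K$ and $D_l(\Phi_k)=0$ for $l\neq k$. Hence $\mathcal N$ and the $\Phi_k$ span the splines. By Lemma 9.1, $\Phi_k$ is close to $\phi_{t_k}$.

**Proposition 4.1.** *A spline $g$ is a fit if and only if $y-g\perp\mathcal N$ and $D_k(g)R_k(y-g)\ge0$ for all $k$.*

*Proof of Proposition 4.1:* The minimizer of (1.1) is characterized by $y-g\perp\mathcal N$, by $D_k(g)=0$ when $\lambda_k=\infty$, and by
$$
nR_k(y-g)=(m-1)!\,K^{1-2m}\lambda_kD_k(g)\qquad\text{when }\lambda_k<\infty. \tag{4.1}
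$$
This proves necessity. For sufficiency, solve (4.1) for $\lambda_k$ when $D_k(g)\ne0$, and take $\lambda_k=\infty$ otherwise. ∎

If $D_k(g)R_k(y-g)<0$, adding a small multiple of $\Phi_k$ to $g$ reduces both $|D_k(g)|$ and the residual sum of squares. Adding an element of $\mathcal N$ changes no $D_k$. These two facts justify Remark 3.2.

For a spline $\nu$, let $\mathcal C(\nu)$ be the convex cone of splines $v$ such that $D_k(v)D_k(\nu)\le0$ for all $k$, and $D_k(v)=0$ whenever $D_k(\nu)=0$. Its members have the shape opposite to that of $\nu$.

**Proposition 4.2.** *Let $v^*$ be the projection of $y-\nu$ on $\mathcal C(\nu)$. Then $\nu+v^*$ is a fit.*

*Proof of Proposition 4.2:* Put $r=y-\nu-v^*$. Then $\langle r,v\rangle\le0$ on $\mathcal C(\nu)$ and $\langle r,v^*\rangle=0$. The cone is generated by $\mathcal N$ and the splines $-(-1)^mD_k(\nu)\Phi_k$. Therefore $r\perp\mathcal N$ and $D_k(\nu)R_k(r)\ge0$. Expanding $v^*$ in these generators, $\langle r,v^*\rangle=0$ forces $R_k(r)=0$ whenever $D_k(v^*)\ne0$. Thus
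$$
D_k(\nu+v^*)R_k(r)=D_k(\nu)R_k(r)\ge0,
$$
and Proposition 4.1 applies. ∎

We measure partial sums by
$$
\omega^a_u(t,\ell)=\sup\{|\langle u,1_J\rangle|:\ J\subset[a-t,a+t]\text{ is an interval of length at most }\ell\}.
$$
We write $\omega_u^a(t)$ when the length is unrestricted, and $\omega_u$ for the supremum over all intervals.

### 4.2 Singular Points and the Target Spline

Assume Conditions 2–4 for the rest of this section, and extend $\mu$ to a $C^{m+1}$ function on the line. Let
$$
Q\mu=\sum_k\mu\Big(\frac{k-(p+1)/2}{K}\Big)B_k .
$$
The operator $Q$ is local and positive. It reproduces constants and, if $p\ge1$, linear functions (de Boor, 1978). Hence $\sup|Q\mu-\mu|=O(n^{-1/2})$.

The sequence $D_k(Q\mu)$ is a moving average of $\mu^{(m)}$ over points within $C/K$ of $t_k$. It is therefore strictly monotone near each $z_j$. So there are indices $k_j$, with $|t_{k_j}-z_j|\le C/K$, such that the sign $\varsigma_k$ of $D_k(Q\mu)$ is nonzero for $k\notin\{k_1,\dots,k_Z\}$ and changes exactly across the $k_j$. Let $\mathcal N^+$ be the span of $\mathcal N$ and the $\Phi_{k_j}$, and let $\Pi$ be the orthogonal projection on $\mathcal N^+$.

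The set $\mathcal A$ of *singular points* consists of 0 and 1, together with the $z_j$ if $m=1$. Put
$$
r_0=r_1=m,\qquad r_{z_j}=2,\qquad b_a=n^{-1/(2r_a+1)}\quad(a\in\mathcal A).
$$
Then $Kb_a\to\infty$ and $b_a^{r_a}=(nb_a)^{-1/2}$. Fix $d_0>0$ so that the intervals of radius $6d_0$ about $0,1,z_1,\dots,z_Z$ are disjoint. On the interval about $a\in\mathcal A$, $|\mu^{(m)}(t)|$ has the exact order $|t-a|^{r_a-m}$, after reducing $d_0$ if necessary.

An endpoint has one *side* in $[0,1]$, and an interior singular point has two. For a given side, let $\phi_t^a(x)=\phi_t(|x-a|)$ on that side and 0 elsewhere. When an index $k$ is present, the side is the one containing $t_k$.

For $d=|t_k-a|\le d_0$ and $k\notin\{k_j\}$, define
$$
\Phi_k^0=\Phi_k,\qquad \Phi_k^1=\frac{(m-1)!}{K^{m-1}}\sum_{j\ge k}\binom{j-k+m-1}{m-1}B_j,\qquad \Phi_k^{z_j}=\operatorname{sign}(k-k_j)(\Phi_k-\Phi_{k_j}).
$$
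The last is used only for $m=1$. The spline $\Phi_k^1$ is the mirror image of $\Phi_{c+m+1-k}$, and $\Phi_k^1-(-1)^m\Phi_k\in\mathcal N$. Consequently there are signs $\varsigma(a)$ such that, for $u\perp\mathcal N$,
$$
\varsigma_kR_k(u)=\varsigma(a)\langle u,\Phi_k^a\rangle+\begin{cases}0,&a=0,1,\\ \varsigma_kR_{k_j}(u),&a=z_j.\end{cases} \tag{4.2}
$$
The sign $\varsigma(z_j)$ is the same on both sides, because $\varsigma_k$ and $k-k_j$ change sign together.

By Lemma 9.1, $0\le\Phi_k^a\le(d+C/K)^{m-1}$, and $\Phi_k^a$ vanishes beyond distance $d+C/K$ from $a$. For $d\ge b_a$ the same lemma gives
$$
c_0d^m\le\langle1,\Phi_k^a\rangle\le Cd^m,\qquad|\langle u,\Phi_k^a\rangle|\le Cd^{m-1}\omega_u^a(2d). \tag{4.3}
$$
If also $|t-d|\le\ell$, $\ell\ge1/K$ and $\ell/t$ is small, it gives
$$
|\langle u,\Phi_k^a-\phi_t^a\rangle|\le Ct^{m-1}\omega_u^a(2t,\ell). \tag{4.4}
$$
Here an interval of length $C\ell$ is split into boundedly many of length at most $\ell$. For $a=z_j$ the lemma is applied to $\Phi_k$ and $\Phi_{k_j}$ separately.

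Our target is $Q\mu$ with its differences removed near the singular points:
$$
\nu=Q\mu-\sum_{a\in\mathcal A}\ \sum_{|t_k-a|<b_a,\ k\notin\{k_j\}}\frac{D_k(Q\mu)}{D_k(\Phi_k^a)}\,\Phi_k^a .
$$
Each inner sum has $O(Kb_a)$ terms of size $O(b_a^{r_a-1}/K)$. Hence
$$
|\nu(x)-\mu(x)|\le Cn^{-1/2}+C\sum_a(nb_a)^{-1/2}1\{|x-a|\le2b_a\}. \tag{4.5}
$$
Let $\mathcal K$ be the set of $k\notin\{k_j\}$ with $|t_k-a|\ge b_a$ for all $a\in\mathcal A$. Then $D_k(\nu)=D_k(Q\mu)$ on $\mathcal K$, and $D_k(\nu)=0$ for the other $k\notin\{k_j\}$.

Call a vector $u$ *admissible* if $u\perp\mathcal N^+$ and $\varsigma_kR_k(u)\ge0$ for all $k\in\mathcal K$.

**Proposition 4.3.** *Suppose $y-\nu-e$ is admissible.*

*(a) If $e$ is a spline with $|D_k(e)|\le|D_k(\nu)|$ for all $k\notin\{k_j\}$, then $\nu+e$ is a fit.*

*(b) For an arbitrary vector $e$, some fit $g$ satisfies $\|g-\nu\|_2\le\|e\|_2$.*

*Proof of Proposition 4.3:* Part (a) follows from Proposition 4.1, since $R_{k_j}(y-\nu-e)=0$. For (b), an admissible vector has nonpositive inner product with every generator of $\mathcal C(\nu)$. So the projection in Proposition 4.2 satisfies $\|v^*\|_2^2=\langle y-\nu,v^*\rangle\le\langle e,v^*\rangle$. ∎

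### 4.3 Correction of the Signs

The *scales* at $a\in\mathcal A$ are the numbers $h=2^{-l}d_0\ge b_a$, $l=0,1,\dots$. Let $\chi$ be smooth with values in $[0,1]$, equal to 1 on $[0,3]$ and to 0 on $[4,\infty)$. Put $\chi_{a,h}=Q\{\chi(|\cdot-a|/h)\}$. This spline equals 1 within distance $2h$ of $a$ and vanishes beyond distance $5h$. Its differences $D_k$ are $O(h^{-m})$ and vanish unless $2h\le|t_k-a|\le5h$. Thus
$$
|D_k(\chi_{a,h})|\le Ch^{-r_a}|D_k(\nu)|. \tag{4.6}
$$

**Proposition 4.4.** *Let $u$ be a vector and let $\alpha_{a,h}\ge0$ satisfy*
$$
\varsigma(a)\langle u,\Phi_k^a\rangle\ge-d^m\sum_{h\ge d}\alpha_{a,h}\qquad\text{whenever }a\in\mathcal A,\ k\in\mathcal K,\ d=|t_k-a|\le d_0. \tag{4.7}
$$
*Put $\beta=\omega_u+\sum_{a,h}h\alpha_{a,h}$. There is a spline $e$ such that $u-e$ is admissible and, for $k\notin\{k_j\}$,*
$$
|e|\le C\Big(\beta+\sum_{a,h}\alpha_{a,h}\chi_{a,h}\Big),\qquad|D_k(e)|\le C\Big(\beta+\sum_{a,h}\alpha_{a,h}h^{-r_a}\Big)|D_k(\nu)|. \tag{4.8}
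$$

*Proof of Proposition 4.4:* Let $u'=u+C_1\sum_{a,h}\varsigma(a)\alpha_{a,h}\chi_{a,h}$. The spline $\Phi_k^a$ is nonnegative, and $\chi_{a,h}=1$ on its support when $h\ge d$. By (4.3), a large constant $C_1$ gives $\varsigma(a)\langle u',\Phi_k^a\rangle\ge0$ for all the indices in (4.7). Also $\omega_{u'}\le C\beta$, so $\sup|\Pi u'|\le C\beta$ by Lemma 9.4(a).

Put $u''=u'-\Pi u'$ and $w_k=t_k^m|1-t_k|^m\prod_j|t_k-t_{k_j}|$. We claim that
$$
\varsigma_kR_k(u'')\ge-C\beta w_k,\qquad k\in\mathcal K .
$$
Within distance $d_0$ of $\mathcal A$, this follows from (4.2) and (4.3). Within distance $d_0$ of $z_j$ when $m\ge2$, it follows from $R_{k_j}(u'')=0$ and $|R_k(u'')-R_{k-1}(u'')|\le C\beta/K$, which holds by Lemma 9.1. Elsewhere $w_k\ge c_0$ and $|R_k(u'')|\le C\beta$.

Let $u^*$ be the spline in Lemma 9.4(b). For a large constant $C_2$, the vector $u''+C_2\beta u^*$ is admissible. Define $e$ by $u-e=u''+C_2\beta u^*$. Then (4.8) follows from (4.6) and Lemma 9.4. ∎

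## 5 Derivation of Asymptotics

Throughout, $\eta=1/2-1/(2+\delta)>0$.

### 5.1 The Boundary Case

*Proof of Theorem 3.1:* Let $\varsigma$ be the sign of $(-1)^m\mu^{(m)}(0)$. Suppose a fit $g$ has error $e=g-\mu$ with $\langle|e|,1_{[0,b]}\rangle<\rho b^{m+1}$, where $\rho$ is small. Put $\ell=C\rho^{1/(m+1)}b$ with $C$ large.

By Lemma 9.2, every subinterval of $[0,b]$ of length $\ell$ contains a $t_k$ for which $D_k(g)$ has the strict sign of $\mu^{(m)}(0)$. For such $k$, Proposition 4.1 and $y-g=\epsilon-e$ give
$$
\varsigma\langle\epsilon,\Phi_k\rangle\ge\varsigma\langle e,\Phi_k\rangle\ge-\rho b^{2m}.
$$
Let $X_n(v)=n^{1/2}b^{1/2-m}\varsigma\langle\epsilon,\phi_{vb}\rangle$. Lemma 9.1 now yields
$$
\inf_{0\le v\le1}X_n(v)\ge-\rho L^{m+1/2}-(n/b)^{1/2}\omega_\epsilon^0(b,2\ell). \tag{5.1}
$$
This event does not involve $g$. By Lemma 9.3, the last term has mean at most $C\rho^{\eta/(m+1)}$ in absolute value. The finite-dimensional distributions of $X_n$ converge to those of $\sigma X$. Letting $n\to\infty$ and then $\rho\to0$, the upper limit of the probability of (5.1) is at most
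$$
\mathrm P\{X(1/j)\ge0\text{ for all }j\ge1\}.
$$
The event that $X(1/j)<0$ infinitely often has probability at least $1/2$. By Blumenthal's zero-one law it has probability 1, which proves the theorem. ∎

### 5.2 The Case $q\ne2$

*Proof of Theorem 3.2(a) and (b):* Every fit satisfies $\langle g-\mu,1\rangle=\langle\epsilon,1\rangle$. With the central limit theorem, this gives the lower bound for $q<2$. The lower bound for $q>2$ follows from Theorem 3.1 and Hölder's inequality.

For the upper bounds, take $u=y-\nu$ and $A_{a,h}=C\omega_u^a(2h)/h$. By (4.3), these numbers satisfy (4.7). By (4.5) and Lemma 9.3,
$$
\mathrm EA_{a,h}\le C(nh)^{-1/2},\qquad \mathrm E\,\omega_u\le Cn^{-1/2}.
$$
Fix $L\ge1$, and let $h_a$ be the smallest scale not less than $Lb_a$. We merge the finer scales into $h_a$ by setting
$$
\alpha_{a,h}=A_{a,h}\quad(h>h_a),\qquad\alpha_{a,h_a}=\sum_{h\le h_a}A_{a,h},\qquad\alpha_{a,h}=0\quad(h<h_a).
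$$
Condition (4.7) still holds, and $\mathrm E\alpha_{a,h_a}\le Cb_a^{r_a}$. Therefore $\mathrm E\beta=O(n^{-1/2})$ and
$$
\mathrm E\sum_{a,h}\alpha_{a,h}h^{-r_a}\le C/L,
$$
with $C$ independent of $L$.

Let $e$ be given by Proposition 4.4. By Proposition 4.3(a) and Markov's inequality, $\nu+e$ is a fit with probability at least $1-C/L-o(1)$. By (4.5) and (4.8),
$$
\mathrm E\|\nu+e-\mu\|_q\le C_L\,n^{-1/2}\Big(1+\sum_{a,h}h^{1/q-1/2}\Big).
$$
The sum is bounded for $q<2$. For $q>2$ it has order $b_0^{1/q-1/2}$, and $n^{-1/2}b_0^{1/q-1/2}=b_0^{m+1/q}$. Since $L$ is arbitrary, (a) follows. On $\mathcal X$ only scales bounded away from zero contribute to (4.8), which gives (b). ∎

### 5.3 The Case $q=2$

*Proof of Theorem 3.2(c):* Let $\Gamma=\kappa_m\sum(2r_a+1)^{-1}$, where the sum runs over all sides of all singular points. Since $\kappa_1=1/2$, this is the stated constant. Put $d_1=1/\log n$.

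*Upper bound.* On each side, take the vector $f_{\rm side}$ of least norm such that
$$
\langle f_{\rm side}+\varsigma(a)\epsilon,\phi_t^a\rangle\ge0,\qquad b_a\le t\le d_1 .
$$
Let $f=\sum\varsigma(a)f_{\rm side}$. By Lemma 9.6, the $f_{\rm side}$ are nonnegative, have disjoint supports of length at most $d_1$, and satisfy
$$
n\|f\|_2^2/\log n\to\sigma^2\Gamma\quad\text{in probability}.
$$
In particular $\omega_f\le Cd_1^{1/2}\|f\|_2=O_p(n^{-1/2})$.

We apply Proposition 4.4 to $u=y-\nu+f$. For $d\le d_1$, use (4.4) with $t=d$ and $\ell=1/K$. For $d>d_1$, use (4.3) and $\varsigma(a)\langle f,\Phi_k^a\rangle\ge0$. It follows that (4.7) holds with
$$
\alpha_{a,h}=\frac Ch\Big[\omega^a_{\mu-\nu}(2h)+\omega^a_\epsilon(2h,1/K)+K^{-1/2}\|f\|_2+1\{h>d_1\}\,\omega^a_\epsilon(2h)\Big].
$$
By (4.5) and Lemma 9.3, the four terms contribute to $\sum_hh^{1/2}\alpha_{a,h}$ the amounts
$$
O(n^{-1/2}),\qquad O_p(n^{-1/2}),\qquad O\{(Kb_a)^{-1/2}\}\|f\|_2,\qquad O_p(n^{-1/2}\log\log n).
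$$
Each is $o_p\{(\log n/n)^{1/2}\}$, and $\omega_u=O_p(n^{-1/2})$. So (4.8) gives $\|e\|_2=o_p\{(\log n/n)^{1/2}\}$. The vector $y-\nu-(e-f)$ is admissible. By Proposition 4.3(b) and (4.5),
$$
\mathcal E_{n,2}\le\|f\|_2+\|e\|_2+O(n^{-1/2}),
$$
which is the required upper bound.

*Lower bound.* It suffices to consider fits $g$ whose error $e=g-\mu$ satisfies $\|e\|_2\le n^{-1/2}\log n$. All bounds below are uniform over these fits. Fix a side of $a$, and put $\ell=b_a\log n$ and $\ell'=b_a\exp(\sqrt{\log n})$.

Consider an interval $J$ of length $\ell$ whose points lie at distances between $\ell$ and $d_0$ from $a$. If $\varsigma_kD_k(g)\le0$ for all $t_k\in J$, then Lemma 9.2 and the Cauchy–Schwarz inequality give
$$
\|e\|_2\ge c_0\ell^{r_a+1/2}\ge c_0n^{-1/2}(\log n)^{3/2},
$$
a contradiction. By Proposition 4.1, each such $J$ therefore contains a $t_k$ with $\varsigma_kR_k(\epsilon-e)\ge0$.

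For $\ell'\le t\le d_1$, choose such a $k$ on the given side with $t-\ell\le|t_k-a|\le t$. If $a$ is an endpoint, (4.2) gives $\varsigma(a)\langle\epsilon-e,\Phi_k^a\rangle\ge0$. If $a=z_j$, choose also such an index $k'$ on the opposite side, at distance between $\ell$ and $2\ell$. When (4.2) is added for $k$ and $k'$, the terms in $R_{k_j}$ cancel, so
$$
\varsigma(a)\langle\epsilon-e,\Phi_k^a+\Phi_{k'}^a\rangle\ge0 .
$$
In either case, (4.3) and (4.4) imply
$$
\varsigma(a)\langle\epsilon-e,\phi_t^a\rangle\ge-Ct^{m-1}\big\{\omega_\epsilon^a(2t,\ell)+\ell^{1/2}\|e\|_2\big\}.
$$
The ratio $\ell/\ell'$ tends to zero faster than any power of $1/\log n$. Summing the bound of Lemma 9.3 over dyadic $t$, we see that the right side is at least $-\Xi_nn^{-1/2}t^{m-1/2}$. Here $\Xi_n=o_p(1)$ depends on neither $t$ nor $g$.

Let $\zeta(x)=\max(|x-a|,\ell')^{-1/2}$. Then $\langle\zeta,\phi_t^a\rangle\ge c_0t^{m-1/2}$ for $t\ge\ell'$, and $\|\zeta\|_2^2=O(\log n)$. Let $e_{\rm side}$ be the restriction of $e$ to the part of the side within distance $d_1$ of $a$. The vector
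$$
-\varsigma(a)e_{\rm side}+C\,\Xi_nn^{-1/2}\zeta
$$
satisfies the constraints of Lemma 9.6 on $[\ell',d_1]$. Hence
$$
\frac{n\|e_{\rm side}\|_2^2}{\log n}\ge\frac{\sigma^2\kappa_m}{2r_a+1}-o_p(1).
$$
The restrictions have disjoint supports, and summing over the sides completes the proof. ∎

## 6 Data-Driven Smoothing Parameters

Much of the gain away from the boundary remains when $\mu$ is unknown. Fix $s\ge2$ and $A>0$. Let $\mathcal F$ consist of the functions whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $A$, the last being Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $A$. The optimal $L_q$ rate over $\mathcal F$ is $n^{-s/(2s+1)}$ for $q<\infty$ (Stone, 1982).

Let $\pi_I$ be the least squares piecewise polynomial of degree $\lceil s\rceil-1$ on $I$ equal intervals, with its end pieces continued beyond $[0,1]$. Take $I=\lceil(n/\log n)^{1/(2s+1)}\rceil$ and $\hat\nu=Q\pi_I$. Let $v^*$ be the projection of $y-\hat\nu$ on $\mathcal C(\hat\nu)$, and put $\tilde\mu=\hat\nu+v^*$. By Proposition 4.2, $\tilde\mu$ is a fit. It is computed by one convex quadratic program, and (4.1) gives its smoothing parameters.

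**Theorem 6.1.** *Assume Conditions 2 and 3, and let the errors be i.i.d. $N(0,\sigma^2)$.*

*(a) For every $m\ge1$, $\ \sup_{\mu\in\mathcal F}\mathrm E\|\tilde\mu-\mu\|_2^2\le C(\log n/n)^{2s/(2s+1)}$.*

*(b) Let $1\le q<\infty$. If $q\le2$ or $s\le(mq+1)/(q-2)$, there is a data-driven $\hat{\boldsymbol\lambda}$ such that $\|\hat\mu_{\hat{\boldsymbol\lambda}}-\mu\|_q=O_p(n^{-s/(2s+1)})$ at every $\mu\in\mathcal F$ satisfying Condition 4. Otherwise no rule has this rate at any such $\mu$.*

*(c) Given a compact $\mathcal X\subset(0,1)$, there is a data-driven $\hat{\boldsymbol\lambda}$ whose maximal error on $\mathcal X$ is $O_p\{(\log n/n)^{s/(2s+1)}\}$ at every $\mu\in\mathcal F$ to which Theorem 3.2(b) applies.*

**Remark 6.1.** For $s>2m$, the rate in (c) is faster than the interior rate $n^{-2m/(4m+1)}$ of ordinary P-splines.

*Proof of Theorem 6.1:* Extend $\mu$ by its Taylor polynomials at 0 and 1. On each of the $I$ intervals, the least squares operator reproduces polynomials and is bounded in the maximum norm. Its random part has boundedly many normal coefficients with variance $O(I/n)$. Since $I/K\to0$, it follows that
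$$
\mathrm E\sup_{[-p/K,\,1+p/K]}|\pi_I-\mu|^2\le C(I^{-2s}+I\log n/n). \tag{6.1}
$$
The operator $Q$ does not increase the maximum norm, and $\sup|Q\mu-\mu|=O(n^{-1/2})$. So the same bound holds for $\mathrm E\|\hat\nu-\mu\|_2^2$.

Except for $O(m)$ indices at each break point, $D_k(\hat\nu)$ is piecewise polynomial in $k$. It therefore has $O(I)$ sign changes, zeros being ignored, and so does $D_k(v^*)$. Undoing one difference adds at most one sign change. By the variation diminishing property of B-splines (de Boor, 1978), the sequence $v^*(x_i)$ consists of at most $S=O(I)$ monotone runs.

Such sequences form a union of at most $(2n)^S$ convex cones, each a product of monotone cones. By (9.1), the projection of a standard normal vector on one of these cones has expected squared length at most $S(1+\log n)$. The length is a 1-Lipschitz function of the vector. Gaussian concentration and a union bound therefore give
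$$
\mathrm E\,G^2\le CS\log n/n,\qquad G=\sup\{\langle\epsilon,v\rangle:\ \|v\|_2\le1,\ v\text{ in the union}\}.
$$
From $\|v^*\|_2^2=\langle y-\hat\nu,v^*\rangle$ we get $\|v^*\|_2\le\|\hat\nu-\mu\|_2+G$. This proves (a).

For any seminorm, let $\hat{\boldsymbol\lambda}$ be the first nonnegative rational vector, in a fixed enumeration, that minimizes $\|\hat\mu_{\boldsymbol\lambda}-\pi_I\|$ to within $1/n$. Then
$$
\|\hat\mu_{\hat{\boldsymbol\lambda}}-\mu\|\le2\|\pi_I-\mu\|+\inf_{\boldsymbol\lambda}\|\hat\mu_{\boldsymbol\lambda}-\mu\|+1/n .
$$
Part (c) follows from (6.1) and Theorem 3.2(b). For (b), take instead $I=\lceil n^{1/(2s+1)}\rceil$, so that $\|\pi_I-\mu\|_q=O_p(n^{-s/(2s+1)})$. Both assertions then follow from Theorem 3.2, because for $q>2$ the inequality $s/(2s+1)\le(m+1/q)/(2m+1)$ is equivalent to $s\le(mq+1)/(q-2)$. ∎

## 7 An Example

Assume Conditions 1–3, and take cubic splines, $m=2$ and $\mu(x)=e^x$. The rates in Xiao *et al.* (2012) are $n^{-4/9}$ in the interior and $n^{-2/5}$ at the boundary. Oracle parameters improve the first to $n^{-1/2}$. With normal errors, data-driven parameters reach any exponent below $1/2$. The boundary exponent cannot exceed $2/5$, and the best $L_4$ rate is exactly $n^{-9/20}$.

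For $m=1$ and $\mu(x)=\sin(2\pi x)$ we have $Z=2$. The smallest average squared error is $\{11/15+o_p(1)\}\,\sigma^2(\log n)/n$.

## 8 Discussion

By Proposition 4.1, a fit can bend only in a direction permitted by the $m$-fold sum of its residuals. In the interior, a small change in the fit gives that sum the desired sign. At an endpoint the sum starts from zero, and correcting it at distance $t$ costs an error of order $(nt)^{-1/2}$. Refusing to bend costs $t^m$. The two costs meet at $t=n^{-1/(2m+1)}$, and the logarithm in Theorem 3.2(c) counts the scales above this distance.

Theorem 3.1 bounds the average error over the boundary region and makes no claim at a single prescribed point. The lower bounds concern single fits, so they do not cover averages over $\boldsymbol\lambda$ such as posterior means. The rules in Section 6 use a given $s$ and a pilot estimate. We have not found the value of $\kappa_m$ for $m\ge2$.

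## 9 Some Lemmas

We use two published results. First, let $H_N=\sum_{j\le N}1/j$. The projection of a standard normal vector in $\mathbb R^N$ has expected squared length
$$
H_N\ \text{ on }\{v_1\ge\dots\ge v_N\},\qquad H_N/2\ \text{ on }\{v_1\ge\dots\ge v_N\ge0\} \tag{9.1}
$$
(Amelunxen *et al.*, 2014). Second, under Condition 1, a copy of the errors and a Brownian motion $W_0$ can be constructed so that
$$
\sum_{i\le j}\epsilon_i-\sigma W_0(j)=o(j^{1/2-\eta})\quad\text{almost surely} \tag{9.2}
$$
(Major, 1976).

**Lemma 9.1.** *The spline $\Phi_k$ is nonincreasing, and $\phi_{t_k-(m+p)/K}\le\Phi_k\le\phi_{t_k}$. For $t\ge0$, put $T=\max(t,t_k)$ and $\ell=|t-t_k|+(m+p)/K$. Then*
$$
|\langle u,\Phi_k-\phi_t\rangle|\le T^{m-1}\sup_J|\langle u,1_J\rangle|,
$$
*where $J\subset[0,T]$ ranges over intervals of length at most $\ell$. For $m=1$, only $J\subset[t-\ell,t+\ell]$ are needed. For $m\ge2$, $K(\Phi_k-\Phi_{k-1})/(m-1)$ is the spline $\Phi_{k-1}$ defined with $m-1$ in place of $m$.*

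*Proof of Lemma 9.1:* The coefficients of $\Phi_k$ are nonincreasing, and the $j$th lies between $\phi_{t_k-(m-1)/K}(j/K)$ and $\phi_{t_k}(j/K)$. Moreover $B_j(x)\ne0$ implies $Kx\le j\le Kx+p+1$. This proves the first assertion.

Write each of $\Phi_k$ and $\phi_t$ as the integral, over $0<v<T^{m-1}$, of the indicator that it exceeds $v$. The two level sets are initial intervals, and they differ by an interval $J$ of the stated kind. The last assertion is Pascal's identity. ∎

**Lemma 9.2.** *Assume Condition 2. Let $J\subset[0,1]$ be an interval of length $\ell\ge C/K$, with $C$ large, and let $\varsigma=\pm1$. Suppose $\varsigma\mu^{(m)}\ge\gamma>0$ on $J$, and $g$ is a spline with $\varsigma D_k(g)\le0$ for all $t_k\in J$. Then $\langle|g-\mu|,1_J\rangle\ge c_0\gamma\ell^{m+1}$.*

*Proof of Lemma 9.2:* Choose a multiple $h$ of $1/K$ between $\ell/(4m+4)$ and $\ell/(2m+2)$. Let $x$ be a design point in the initial part of $J$ of length $h$. Translation invariance gives $g(x+lh)=\sum_j\theta_{j+lKh}B_j(x)$. So the $m$th forward difference of $g$ at $x$ with step $h$ is a nonnegative combination of the $D_k(g)$ with $t_k\in J$.

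The same difference of $\varsigma\mu$ is at least $\gamma h^m$. Hence
$$
\sum_{l=0}^m|(g-\mu)(x+lh)|\ge2^{-m}\gamma h^m .
$$
The points $x+lh$ are design points because $n/K$ is an integer. Sum over the $nh$ choices of $x$. ∎

**Lemma 9.3.** *Under Condition 1, $\mathrm E\,\omega_\epsilon^a(t,\ell)\le C(t/n)^{1/2}(\ell/t)^\eta$ for $1/n\le\ell\le2t$.*

*Proof of Lemma 9.3:* Cover $[a-t,a+t]$ by $O(t/\ell)$ blocks of length $\ell$. By the inequalities of Doob and of Marcinkiewicz and Zygmund, the largest absolute partial sum in a block has $L_{2+\delta}$ norm $O\{(n\ell)^{1/2}\}$. Maximizing over the blocks costs a factor $O\{(t/\ell)^{1/(2+\delta)}\}$. ∎

**Lemma 9.4.** *Use the notation of Sections 4.2 and 4.3.*

*(a) $\sup|\Pi u|\le C\omega_u$ for every vector $u$.*

*(b) There is a spline $u^*\perp\mathcal N^+$ with $\sup|u^*|\le C$, with $|D_k(u^*)|\le C|D_k(\nu)|$ for $k\notin\{k_j\}$, and with $\varsigma_kR_k(u^*)\ge c_0w_k$ for $k\in\mathcal K$.*

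*Proof of Lemma 9.4:* The splines $\sum_j(j/K)^lB_j$, $0\le l<m$, and the $\Phi_{k_j}$ form a basis of $\mathcal N^+$. They are monotone and uniformly bounded, so their inner products with $u$ are $O(\omega_u)$. Their Gram matrix converges to that of the linearly independent functions $x^l$ and $\phi_{z_j}$. This proves (a).

Choose a smooth function $\Psi$ with the same sign as $\mu^{(m)}$ on $(0,1)$. Let it equal $\pm t^m$, $\pm(1-t)^m$ and $\pm(t-z_j)$ within distance $3d_0$ of $0$, $1$ and $z_j$, respectively. Taylor's formula gives
$$
\int_0^1\Psi^{(m)}\phi_t=(m-1)!\,\Psi(t),\qquad 0\le t\le1.
$$
Thus $\Psi^{(m)}$ is orthogonal to each $\phi_{z_j}$. By integration by parts, it is also orthogonal to the polynomials of degree below $m$.

Put $v=(-1)^mQ\Psi^{(m)}$ and $u^*=v-\Pi v$. The orthogonality gives $\sup|\Pi v|\to0$. The differences $D_k(v)$ are bounded and vanish within distance $2d_0$ of $0$, $1$ and the $z_j$. This gives the bound on $D_k(u^*)$.

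By Lemma 9.1, $R_k(u^*)=(m-1)!\,\Psi(t_k)+o(1)$ uniformly on $\mathcal K$. This proves the last inequality at distances above $d_0$ from $0$, $1$ and the $z_j$. Within distance $2d_0$ of $a\in\mathcal A$ we have $v=\varsigma(a)\,m!$, so (4.2) and (4.3) prove it near $a$. For $m\ge2$, Lemma 9.1 also gives
$$
K\{R_k(u^*)-R_{k-1}(u^*)\}=(m-1)!\,\Psi'(t_k)+o(1).
$$
Together with $R_{k_j}(u^*)=0$, this proves it near $z_j$. ∎

**Lemma 9.5.** *As $T\to\infty$, $V(1,T)/\log T\to\kappa_m$ in $L_1$. Moreover $1/15\le\kappa_{m+1}\le\kappa_m$ and $\kappa_1=1/2$.*

*Proof of Lemma 9.5:* Minimizers are nonnegative, since taking the positive part preserves the constraints. The maximum of the minimizers for $[T_1,T_2]$ and $[T_2,T_3]$ is feasible for $[T_1,T_3]$. Therefore
$$
V(T_1,T_3)\le V(T_1,T_2)+V(T_2,T_3).
$$
The function $m\sup_{[1,T]}|X|\cdot1_{[0,1]}$ shows that $\mathrm EV(1,T)<\infty$. Brownian scaling is an ergodic measure-preserving map that multiplies both arguments of $V$ by a constant. The subadditive ergodic theorem (Kingman, 1968) and monotonicity in $T$ give the convergence.

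For the lower bound, let $v_j$ be $\phi_{\exp(j)}$ scaled to unit norm in $L_2(0,\infty)$. Then $0\le\int v_jv_l\le2\exp(-|j-l|/2)$, so the Gram matrix has norm at most $1+4/\{\exp(1/2)-1\}<7.5$. Every feasible $f$ satisfies
$$
7.5\int f^2\ge\sum_{0\le j\le\log T}\Big(\int fv_j\Big)^2\ge\sum_{0\le j\le\log T}\Big(\int v_j\,dW\Big)_+^2 .
$$
Taking expectations gives $\kappa_m\ge1/15$.

Integrating the constraints of order $m$ over $t$ shows that their minimizer satisfies those of order $m+1$ up to a deficit of $m\int_0^1|X|$. A multiple of $1_{[0,1]}$ that does not depend on $T$ removes the deficit. Hence $\kappa_{m+1}\le\kappa_m$.

Finally let $m=1$, and let $V'$ be the minimum when the constraints are imposed only at $t=1,\dots,N$. Its minimizer is constant on unit intervals. Thus $V'$ is the squared distance of a standard normal vector from the polar of the second cone in (9.1), and $\mathrm EV'=H_N/2$.

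Let $Y$ be the supremum over $t\ge1$ of $t^{-1/4}$ times the distance between $W(t)$ and its linear interpolant at the integers. Then $\mathrm EY^2<\infty$. Adding $Y\min(1,x^{-3/4})$ to the minimizer makes it feasible on all of $[1,N]$. So
$$
\sqrt{V'}\le\sqrt{V(1,N)}\le\sqrt{V'}+\sqrt3\,Y,
$$
and $\kappa_1=1/2$. ∎

**Lemma 9.6.** *Assume Condition 1. Fix a side of a point $a$ and a sign $\varsigma$, and suppose $\log(1/\ell_n)/\log n\to\gamma\in(0,1)$. Let*
$$
V_n=\min\{n\|f\|_2^2:\ \langle f+\varsigma\epsilon,\phi_t^a\rangle\ge0\text{ for }\ell_n\le t\le1/\log n\}.
$$
*Then $V_n/\log n\to\gamma\kappa_m\sigma^2$ in probability. The minimizer is nonnegative and is supported on the given side within distance $1/\log n$ of $a$.*

*Proof of Lemma 9.6:* The last statement follows by taking the positive part and restricting it. Use the distance from $a$ as the coordinate, so that each cell $((i-1)/n,i/n]$ on the side contains one design point.

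A vector $F$ determines a step function with the same norm. A function $F$ determines a vector of cell averages with no larger norm. In both cases, the decomposition of $\phi_t$ into level sets gives
$$
\Big|\langle F,\phi_t\rangle-\int F\phi_t\Big|\le t^{m-1}n^{-1/2}\Big(\int F^2\Big)^{1/2}.
$$
Apply (9.2) to the errors $-\varsigma\epsilon_i$, ordered by distance from $a$, and put $W(t)=n^{-1/2}W_0(nt)$. The same decomposition gives, uniformly in $\ell_n\le t\le1/\log n$,
$$
|-\varsigma n^{1/2}\langle\epsilon,\phi_t\rangle-\sigma X(t)|\le O_p(1)\,t^{m-1/2}(n\ell_n)^{-\eta}.
$$
Take $F=n^{1/2}f$. A solution of the discrete problem, or of the continuous problem with $\sigma X$, then satisfies the constraints of the other up to a deficit of
$$
\{O_p(1)+\|F\|_2\}(n\ell_n)^{-\eta}\,t^{m-1/2}.
$$
The deficit is removed by a multiple of $\max(x,\ell_n)^{-1/2}1\{x\le1\}$, whose norm is $O(\sqrt{\log n})$. Since $(n\ell_n)^{-\eta}\sqrt{\log n}\to0$,
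$$
\sqrt{V_n}=\{1+o(1)\}\,\sigma\sqrt{V(\ell_n,1/\log n)}+o_p(1).
$$
By scaling, $V(\ell_n,1/\log n)$ has the law of $V\{1,1/(\ell_n\log n)\}$. Lemma 9.5 completes the proof. ∎
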